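# The Price of Separation in Minimax-Regret Auctions with Positive Lower Bounds on Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who auctions several items to additive bidders, and who knows only upper bounds on their values, minimizes her worst-case regret by selling the items separately. We show that this separation theorem fails when she also knows positive lower bounds, and we bound the extent of the failure. For every box of possible values, the best separable mechanism incurs at most $\sqrt e\approx1.649$ times the minimax regret. In large markets with asymmetric bidders, it can incur any factor below $2/\sqrt e\approx1.213$, even though only two bidders compete for each item. Suppose next that each item has $n$ contenders with a common value interval, which lies above the values of all other bidders. Then the factor is at most $e^{1/n}$, and this bound is tight for all sufficiently large $n$. The mechanisms that outperform separation are randomized and exactly dominant strategy incentive compatible. They sell each bidder one priority level that applies to all of his items.

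*Key words:* multi-item auctions, minimax regret, support information, bundling, robust mechanism design

## 1. Introduction

Suppose that $J$ items are to be sold to $I$ bidders with additive values, and that the seller knows only an interval containing each value. Her regret is the difference between the revenue she could collect if she knew the values and the revenue she actually collects. She seeks a truthful mechanism with the smallest worst-case regret.

When all intervals start at zero, the problem is solved. Bergemann and Schlag (2008) treat one bidder and one item. Koçyiğit, Rujeerapaiboon and Kuhn (2022) show that several items should be sold separately to a single bidder, in line with the separation theorem of Carroll (2017). Koçyiğit, Kuhn and Rujeerapaiboon (2024) prove that separate second price auctions with random reserve prices are optimal for any number of bidders. Zhang (2022) shows that such auctions remain optimal when dominant strategies are not required. Koçyiğit et al. (2024) close with the informal conjecture that separation is optimal far beyond their model.

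We examine one of the smallest departures from that model: the uncertainty set is still a box, but it need not contain the origin. Positive lower bounds are known to change the optimal format for a single item. For independent and identically distributed values, and for certain positively dependent ones, Anunrojwong, Balseiro and Besbes (2023) show that a seller facing a high lower bound should use *pooling auctions*. These allocate the item by lottery when all bids are low. Anunrojwong (2027) extends their analysis to identical units. To our knowledge, it was not known whether separation remains optimal for distinct items and several bidders on a general box. Our contributions are as follows.

(i) For every box, the best separable mechanism is within a factor of $\sqrt e$ of the minimax regret. The factor improves to $e^{1/n}$ in *$n$-contested* markets, where each item has $n$ contenders with a common interval and all other bidders value it at most at the bottom of that interval.

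(ii) Separation is not optimal in general. There are 2-contested markets, with many bidders and items, in which it loses a factor of at least $2/\sqrt e-o(1)$.

(iii) For all sufficiently large $n$, the worst-case factor over $n$-contested markets is exactly $e^{1/n}$.

The source of the gap is simple. A seller with a high lower bound does not want to keep an item, so some bidder must receive it when all bids are low. This bidder earns a rent if his value happens to be high. When each bidder competes for many items against changing rivals, the seller can recover some of these rents by selling the right to be this default buyer as a bundle.

Our construction draws on several existing ideas. Linking many decisions to relax incentive constraints is studied by Jackson and Sonnenschein (2007), and entry fees that depend on the rivals' bids are used by Yao (2015). We select an equilibrium of a large game in a way that is insensitive to any one report, as do Kearns et al. (2014) and Cummings et al. (2015), who obtain approximate truthfulness. Our selection rule combines exhaustive sampling (Goldreich et al. 1998) with score-based weights in the spirit of McSherry and Talwar (2007).

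**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The distributions on a finite set $\Theta$ form the simplex $\Delta(\Theta)$, and $\mathbf e_k$ is the point mass at $k$. In a multi-item market, superscripts refer to bidders and subscripts to items. All functions are Borel measurable.

## 2. Problem Formulation

There are $I\ge2$ bidders and $J\geq 1$ items. The matrix of values ranges over the box
$$\mathcal V=\prod_{i,j}[\underline v^i_j,\overline v^i_j],\qquad 0\le\underline v^i_j\le\overline v^i_j .$$
A mechanism consists of allocation probabilities $q^i_j(v)\ge0$ and expected payments $m^i(v)\in\mathbb R$. Let $u^i(v)=\sum_jq^i_j(v)v^i_j-m^i(v)$. As in Koçyiğit et al. (2024), the mechanism is *feasible* if, for all $i$, $j$ and $v$ and all reports $w^i$ in bidder $i$'s box,
$$u^i(v)\ge\sum_jq^i_j(w^i,v^{-i})v^i_j-m^i(w^i,v^{-i}),\tag{IC}$$
$$u^i(v)\ge0,\tag{IR}$$
$$\sum_iq^i_j(v)\le1.\tag{Inv}$$
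Its worst-case regret is
$$\operatorname{Reg}(q,m)=\sup_{v\in\mathcal V}\ \sum_j\max_iv^i_j-\sum_im^i(v).$$

A mechanism is *separable* if the allocation of item $j$ depends only on the bids $v_j$ for that item, and each payment is a sum over $j$ of functions of $v_j$. We denote the infimum of the worst-case regret by $z^\star$ over all feasible mechanisms and by $z^{\rm sep}$ over the separable ones. Let $z_j$ be the minimax regret when only item $j$ is for sale.

**Lemma 1.** *We have $z^{\rm sep}=\sum_jz_j$.*

*Proof.* Consider a feasible separable mechanism. Varying one bid at a time shows that each component satisfies (IC). Let $\mu^i_j$ be the infimum of bidder $i$'s utility in component $j$. By (IR), these numbers are finite and $\sum_j\mu^i_j\ge0$. Adding $\mu^i_j$ to his payment in component $j$ therefore makes every component satisfy (IR) without lowering the total revenue. Finally, the worst-case regrets of the components add up because $\mathcal V$ is a product over items. $\square$

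**Definition 1.** Let $n\ge2$. A market is *$n$-contested* if each item $j$ has $n$ bidders, its *contenders*, with a common interval $[a_j,a_j+d_j]$, $d_j>0$, and $\overline v^i_j\le a_j$ for all other bidders.

Our examples have the following form.

**Definition 2.** Let $I\ge n\ge 2$ and $a\ge1$. The market $\mathcal H(I,n,a)$ has one item for each $n$-element set $j\subseteq[I]$, so that $J=\binom In$. Bidder $i$'s value for item $j$ ranges over $[a,a+1]$ if $i\in j$ and over $[0,a]$ otherwise.

## 3. Separable Mechanisms

We first bound $z^\star$ from below by a sum over items. Put
$$c^i_j=\max_{k\ne i}\underline v^k_j,\qquad h^i_j=\overline v^i_j-c^i_j,\qquad \ell^i_j=\max\{\underline v^i_j-c^i_j,\ h^i_j/e\}.$$
Let $\lambda^i_j=\ell^i_j\log(h^i_j/\ell^i_j)$ if $h^i_j>0$, let $\lambda^i_j=0$ otherwise, and set $\lambda_j=\max_i\lambda^i_j$. The next proof adapts the worst-case distribution of Zhang (2022) and Koçyiğit et al. (2024).

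**Proposition 1.** *We have $z^\star\ge\sum_j\lambda_j$.*

*Proof.* Assign each item with $\lambda_j>0$ to a bidder $i(j)$ attaining $\lambda_j$, and write $c_j,h_j,\ell_j$ for his parameters. Draw independent standard exponential variables $s^1,\dots,s^I$ and set
$$v^{i(j)}_j=c_j+\min\{h_j,\ \ell_j\exp(s^{i(j)})\}.$$
Keep all other values at their lower bounds.

The regret equals $\sum_j(\max_iv^i_j-\sum_iq^i_jv^i_j)+\sum_iu^i$. Every term of the first sum is non-negative, and the term of an assigned item is at least $(v^{i(j)}_j-c_j)(1-q^{i(j)}_j)$.

By (IC), $u^i$ is Lipschitz in $s^i$, and its derivative is $\sum_jq^i_j\,\mathrm dv^i_j/\mathrm ds^i$ almost everywhere. Integration by parts gives
$$\mathbb E[u^i]=\mathbb E[u^i\mid s^i=0]+\sum_{j:\,i(j)=i}\mathbb E\big[q^i_j\,(v^i_j-c_j)\,\mathbb 1_{s^i<\log(h_j/\ell_j)}\big].$$
Adding these estimates and using $\mathbb E[(v^{i(j)}_j-c_j)\mathbb 1_{s^{i(j)}<\log(h_j/\ell_j)}]=\ell_j\log(h_j/\ell_j)$, we obtain
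$$\operatorname{Reg}(q,m)\ge\sum_{j\text{ assigned}}\ell_j\log(h_j/\ell_j)+\sum_i\mathbb E[u^i\mid s^i=0].\tag{1}$$
The claim now follows from (IR). $\square$

For upper bounds we use the single-item *default auction* with default bidder $i$ and threshold $\tau\ge\underline v^i$. If nobody other than $i$ bids at least $\tau$, then $i$ buys the item at price $\underline v^i$. Otherwise the seller runs a second price auction with reserve price $\tau$. Each bidder faces a price determined by the other bids, so the auction is feasible. Its revenue is always at least $\underline v^i$, and it is at least $\tau$ if a bidder other than $i$ bids at least $\tau$.

If $n$ bidders have the common lower bound $a$, choosing the default bidder uniformly at random yields the pooling auction of Anunrojwong et al. (2023). Its revenue is at least
$$a+(1-1/n)(\tau-a)\,\mathbb 1_{\max_iv^i\ge\tau}.\tag{2}$$

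**Theorem 1.** *Every market satisfies $z^{\rm sep}\le\sqrt e\,z^\star$. Every $n$-contested market satisfies $z^{\rm sep}\le e^{1/n}z^\star$.*

*Proof.* By Lemma 1 and Proposition 1, it suffices to compare $z_j$ with $\lambda_j$. We drop the item index.

In an $n$-contested market we have $\lambda=d/e$. Run a pooling auction among the contenders with threshold $a+t$, where $t$ has density $n/((n-1)t)$ on $[de^{-1+1/n},d]$. If the highest value is $a+x$, then (2) gives a revenue of at least $a+(x-de^{-1+1/n})^+$. The regret is thus at most
$$de^{-1+1/n}=e^{1/n}\lambda.\tag{3}$$

In a general market, number the bidders so that $\underline v^1\ge\underline v^2\ge\cdots$. Put $b=\underline v^1-\underline v^2$ and $h=\overline v^1-\underline v^2$. If $\lambda=0$, then bidder 1's value is known and is the highest, so the regret can be made zero. Otherwise rescale so that $\lambda=1/e$. The definition of $\lambda$ then gives $\overline v^k\le\underline v^1+1$ for $k\ne1$ and $h\le H$, where
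$$H=1\ \text{ if } b\le1/e,\qquad H=be^{1/(eb)}\ \text{ if } b>1/e.$$

For $w\in[0,1/2]$, mix two families of default auctions. The first has default bidder 1 and threshold $\underline v^1+t$ with $t\in[e^{w-1},1]$. The second has default bidder 2 and threshold $\underline v^2+t$ with $t\in[He^{-w},H]$. Give $t$ the density $1/t$ in both families, so that their total probabilities are $1-w$ and $w$.

If a bidder other than 1 has the highest value $\underline v^1+x$, then the revenue is at least $\underline v^1-wb+(x-e^{w-1})^+$. If bidder 1 has the highest value $\underline v^2+x$, then the revenue is at least $\underline v^2+(1-w)b+(x-He^{-w})^+$. Hence the regret is at most the larger of
$$R_1=e^{w-1}+wb\qquad\text{and}\qquad R_2=He^{-w}-(1-w)b.$$
It remains to choose $w$ so that both are at most $e^{-1/2}=\sqrt e\,\lambda$, which exceeds $0.6$.

- If $b\le1/e$, then $R_2>e^{-1/2}$ at $w=0$ and $R_2\le e^{-1/2}$ at $w=1/2$. Choose $w$ with $R_2=e^{-1/2}$. Concavity of $te^{-t}$ on $[0,1]$ gives $(1-w)R_1+wR_2=(1-w)e^{-(1-w)}+we^{-w}\le e^{-1/2}$. Thus $R_1\le e^{-1/2}$.
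- If $1/e<b\le1/2$, then $H\le e^{2/e}/2<1.05$, and $w=1/5$ gives $R_1,R_2<0.57$.
- If $b>1/2$, take $w=0$. Then $R_1=1/e$, while $R_2=b(e^{1/(eb)}-1)$ is decreasing in $b$ and hence below $0.55$. $\square$

The bound (3) is nearly attained when the lower bound on the values is large.

**Proposition 2.** *In $\mathcal H(I,n,a)$ we have $z^{\rm sep}\ge J\exp\big(-1+\frac{1-1/a}{n}\big)$.*

*Proof.* By Lemma 1 we may consider one item, and we may assume that the mechanism has regret at most 1. Put $q_0=(1-1/a)/n$ and $\ell=e^{q_0-1}$.

When all values are at their lower bounds, (IR) bounds the revenue by $a$ times the probability that a contender wins. Some contender therefore wins with probability at least $q_0$. By (IC) and (IR), his utility is at least $q_0\ell$ when his value alone rises to $a+\ell$.

The derivation of (1) applies to this bidder with $c_j=a$, $h_j=1$ and $\ell_j=\ell$. It shows that the regret is at least $\ell\log(1/\ell)+q_0\ell=\ell$. $\square$

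**Remark 1.** If all items have the same box, with the same contenders, then separation is exactly optimal. Indeed, restricting any mechanism to profiles with $v_1=\dots=v_J$ and averaging over the items gives a single-item mechanism with at most $1/J$ times its regret. The gains found below therefore come from the way the groups of contenders overlap.

## 4. Tiered Mechanisms

We now reduce the design of non-separable mechanisms for $\mathcal H(I,n,a)$ to an inequality about a single item. We subtract $a$ from the contenders' values, so that they form a vector $x\in[0,1]^n$. The $n$ roles within one auction are indexed by $r$.

Let $\Theta=\{0,\dots,L\}$, $L\ge1$, be a set of *tiers*. A *tiered auction* assigns to each $\theta\in\Theta^n$ and $x\in[0,1]^n$ probabilities $f_r(\theta,x)$ that sum to one, with $f_r$ non-decreasing in $x_r$. Define utilities and payments by
$$U_r(\theta,x)=\int_0^{x_r}f_r(\theta,t,x_{-r})\,\mathrm dt,\qquad g_r=x_rf_r-U_r.$$
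For fixed $\theta$, this is an incentive compatible and individually rational auction (Myerson 1981).

For a function $\varphi$ on $\Theta$, put $\partial\varphi(k)=(L-k)(\varphi(k+1)-\varphi(k))$ for $k<L$ and $\partial\varphi(L)=0$. We write $\partial_r$ when this operator acts on $\theta_r$. Unless stated otherwise, expectations refer to independent uniform tiers. The *adjusted regret* is
$$K(\theta,x)=\max_rx_r-\sum_rg_r(\theta,x)-\sum_r\partial_rU_r(\theta,x).$$
The last sum accounts for the revenue from selling tiers.

Call a function *neutral* if it has the form $\sum_rN_r(\theta,x_{-r})$, where each $N_r$ is bounded and has mean zero in $\theta_r$ when its other arguments are fixed. Sums of neutral functions are neutral.

**Lemma 2.** *Let $A\subseteq[n]$. If a bounded function $\varphi(\theta,x)$ depends on $x$ only through $x_A$ and satisfies $\mathbb E[\varphi\mid\theta_A]=0$ for every $x$, then it is neutral.*

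*Proof.* Average $\varphi$ over the tiers $\theta_r$, $r\notin A$, one at a time. The final result is zero, so $\varphi$ is the sum of the successive differences. The difference belonging to $r$ has mean zero in $\theta_r$ and does not depend on $x_r$. $\square$

**Proposition 3.** *Suppose that a tiered auction and a neutral function $N$ satisfy $K-N\le\rho$ everywhere, for a constant $\rho$. Then, for every fixed $a\ge1$, the markets $\mathcal H(I,n,a)$ satisfy $\limsup_{I\to\infty}z^\star/J\le\rho$.*

*Proof.* We turn $N$ into fees (Step 1) and let each bidder choose one tier for all of his items (Step 2). We then select an approximate equilibrium that hardly depends on any single report (Step 3) and use it to define an exactly feasible mechanism (Step 4).

Fix $\eta,\varepsilon\in(0,1)$. Constants $C$ may depend on $n$, $a$, $\eta$, the tiered auction and $N$, but not on $I$, $\varepsilon$ or the bids. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

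*Step 1.* Let the fee $F_r(\theta,x_{-r})$ be the average of $N_r((k,\theta_{-r}),x_{-r})$ over $k=\theta_r,\dots,L$. Then $F_r-\partial_rF_r=N_r$, and $F_r=0$ when $\theta_r=0$. With total payments $p_r=g_r+F_r$ and net utilities $V_r=U_r-F_r$, the hypothesis becomes
$$\max_rx_r-\sum_rp_r\le\rho+\sum_r\partial_rV_r.\tag{4}$$

*Step 2.* From now on, $x=(v^i_j-a)_{i\in j}$ collects the contenders' bids for all items. All other bids are ignored. Each bidder contends for $D=nJ/I$ items, and the contenders for an item take the roles $1,\dots,n$ in increasing order.

For a profile $\sigma\in\Delta(\Theta)^I$, let $f^i_j(\sigma,x)$, $p^i_j(\sigma,x)$ and $V^i_j(\sigma,x)$ be bidder $i$'s expected allocation, payment and net utility for item $j$ when tiers are drawn independently from $\sigma$. His average payoff from tier $k$ is
$$G^i_k(\sigma,x)=\frac1D\sum_{j\ni i}V^i_j((\mathbf e_k,\sigma^{-i}),x).$$
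Define smoothed best responses by
$$\Pi(G)=\arg\max_{\pi\in\Delta(\Theta)}\big\{\pi\cdot G-\eta\|\pi-\mathbf e_0\|_2^2\big\},\qquad B^i(\sigma,x)=\Pi(G^i(\sigma,x)).$$
The point $\Pi(G)$ is the Euclidean projection of $\mathbf e_0+G/(2\eta)$ onto the simplex, so $\Pi$ is Lipschitz. Moreover, $\Pi(G)\cdot G\ge\max_kG_k-2\eta$.

Write $\|\sigma\|_{\rm av}=\frac1I\sum_i\|\sigma^i\|_1$ and $\|\sigma\|_{\max}=\max_i\|\sigma^i\|_1$. Let $x^{[i]}$ be $x$ with bidder $i$'s entries replaced by zero. Each bidder meets any given rival in a fraction $(n-1)/(I-1)$ of his items. Therefore
$$\|B(\sigma,x)-B(\sigma',x)\|_{\max}\le C\|\sigma-\sigma'\|_{\rm av},\tag{5}$$
$$\|B^l(\sigma,x)-B^l(\sigma,x^{[i]})\|_1\le C/I\qquad(l\ne i).\tag{6}$$

*Step 3.* A *sketch* $s$ is a list of $M$ pairs $(T,\vartheta)$, where $T$ is a set of $n-1$ bidders and $\vartheta\in\Theta^T$. Let $\mathcal S$ be the set of all sketches. A sketch determines the estimated payoffs
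$$\hat G^i_k(s,x)=\frac1M\sum_{(T,\vartheta)\text{ in }s,\ i\notin T}V^i_{T\cup\{i\}}((k,\vartheta),x),$$
where $(k,\vartheta)$ gives tier $k$ to bidder $i$ and the tiers $\vartheta$ to $T$. Put
$$\hat\sigma^i_s(x)=\Pi(\hat G^i(s,x)),\qquad\sigma_s(x)=B(\hat\sigma_s(x),x),\qquad\operatorname{err}_s(x)=\|\sigma_s(x)-\hat\sigma_s(x)\|_{\rm av}.$$

We claim that a constant fraction of all sketches have small error. By Brouwer's theorem, $B(\cdot,x)$ has a fixed point $\sigma_*$. Draw the $M$ pairs independently, with $T$ uniform and $\vartheta$ drawn from $\sigma_*$. Then $\hat G^i_k$ is an average of $M$ independent bounded variables with mean $(1-\frac{n-1}I)G^i_k(\sigma_*,x)$. By (5) and the Lipschitz property of $\Pi$,
$$\mathbb E[\operatorname{err}_s(x)]\le C\,\mathbb E\|\hat\sigma_s(x)-\sigma_*\|_{\rm av}\le C(M^{-1/2}+I^{-1}).$$
Fix $M$, independently of $I$ and $x$, so that this is at most $\varepsilon/2$ for all large $I$. Then $\operatorname{err}_s(x)\le\varepsilon$ with probability at least $1/2$. No sketch has probability above $(L+1)^{M(n-1)}/|\mathcal S|$. Hence at least $\beta|\mathcal S|$ sketches have error at most $\varepsilon$, where $\beta=\frac12(L+1)^{-M(n-1)}$.

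Let $w_s(x)$ be the probability distribution on $\mathcal S$ proportional to $(2\varepsilon-\operatorname{err}_s(x))^+$. Its normalizing constant is at least $\varepsilon\beta|\mathcal S|$. By (5),
$$w_s(x)>0\quad\Longrightarrow\quad\|B(\sigma_s(x),x)-\sigma_s(x)\|_{\max}\le C\varepsilon.\tag{7}$$

Let $\mathcal S^i$ be the set of sketches that mention bidder $i$, so that $|\mathcal S^i|\le M(n-1)|\mathcal S|/I$. If $s\notin\mathcal S^i$, then $\hat\sigma^l_s(x)=\hat\sigma^l_s(x^{[i]})$ for all $l\ne i$. Thus (5) and (6) give
$$\|\sigma^l_s(x)-\sigma^l_s(x^{[i]})\|_1\le C/I\qquad(s\notin\mathcal S^i,\ l\ne i).\tag{8}$$
For these sketches, $\operatorname{err}_s(x)$ and $\operatorname{err}_s(x^{[i]})$ therefore differ by at most $C/I$. The bound on the normalizing constant now yields
$$\sum_s|w_s(x)-w_s(x^{[i]})|+\sum_{s\in\mathcal S^i}w_s(x)\le C_\varepsilon/I.\tag{9}$$

*Step 4.* Bidder $i$ is offered terms computed without his own report. Define
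$$\pi^i_s=B^i(\sigma_s(x^{[i]}),x),\qquad\sigma_{s,i}=(\pi^i_s,\ \sigma^{-i}_s(x^{[i]})).$$
Set $q^i_j=0$ for $i\notin j$, and set
$$q^i_j=\sum_sw_s(x^{[i]})f^i_j(\sigma_{s,i},x)\qquad(i\in j),$$
$$m^i=a\sum_{j\ni i}q^i_j+\sum_sw_s(x^{[i]})\Big(\sum_{j\ni i}p^i_j(\sigma_{s,i},x)+\eta D\|\pi^i_s-\mathbf e_0\|_2^2\Big).$$

Bidder $i$'s report affects neither the weights, nor the rivals' tiers, nor the fee schedule that he faces. Suppose that his true values are $x^i$ and that some report gives him the mixed tier $\pi$ under sketch $s$. Each single-item auction is truthful for fixed tiers, so his utility under $s$ is at most
$$D\big(\pi\cdot G^i(\sigma_s(x^{[i]}),x)-\eta\|\pi-\mathbf e_0\|_2^2\big).$$
A truthful report attains the maximum of this expression over $\pi$. The maximum is non-negative because tier 0 carries no fee. Hence (IC) and (IR) hold exactly.

If $s\notin\mathcal S^i$ and $w_s(x)>0$, then (5), (7) and (8) imply $\|\sigma_{s,i}-\sigma_s(x)\|_{\max}\le C\varepsilon+C/I$. Together with (9), this gives
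$$\Big|q^i_j-\sum_sw_s(x)f^i_j(\sigma_s(x),x)\Big|\le\kappa:=C\varepsilon+C_\varepsilon/I\tag{10}$$
for all $x$ and $i\in j$. The same estimate holds for the corresponding averages of $p^i_j$.

The allocations of a tiered auction sum to one, so $|\sum_iq^i_j-1|\le n\kappa$. Dividing all allocations and payments by the constant $1+n\kappa$ ensures (Inv) and preserves (IC) and (IR). After dropping the non-negative quadratic charges, we find that the regret of the resulting mechanism at $x$ is at most
$$\sum_sw_s(x)\sum_j\Big(\max_{i\in j}x^i_j-\sum_{i\in j}p^i_j(\sigma_s(x),x)\Big)+CJ\kappa.$$

Fix $s$ with $w_s(x)>0$, and abbreviate $\sigma=\sigma_s(x)$ and $G^i=G^i(\sigma,x)$. Averaging (4) over tiers drawn from $\sigma$ bounds the sum over $j$ by
$$J\rho+D\sum_i\sum_{k<L}\sigma^i_k(L-k)(G^i_{k+1}-G^i_k)\le J\rho+DL\sum_i\big(\max_kG^i_k-\sigma^i\cdot G^i\big).$$
By (7), each term of the last sum is at most $2\eta+C\varepsilon$. Since $DI=nJ$, we conclude that
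$$z^\star/J\le\rho+2nL\eta+C\varepsilon+C_\varepsilon/I.$$
Let $I\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$. $\square$

## 5. Suboptimality Results

With two contenders per item, it suffices to give each item to the contender in the higher tier.

**Theorem 2.** *For every $a\ge1$, the markets $\mathcal H(I,2,a)$ satisfy $\limsup_{I\to\infty}z^\star/J\le1/2$. In particular, separation is suboptimal in $\mathcal H(I,2,3)$ for all large $I$, and the supremum of $z^{\rm sep}/z^\star$ over 2-contested markets is at least $2/\sqrt e$.*

*Proof.* Let the higher tier win regardless of $x$, with ties broken by a fair coin. Then $g_r=0$ and $U_r=f_rx_r$, so that
$$K=\max\{x_1,x_2\}-x_1\partial_1f_1-x_2\partial_2f_2.$$
Put $\chi=\mathbb 1_{\theta_1+\theta_2<L}$. Since $\mathbb E[f_r\mid\theta_r]=(\theta_r+\frac12)/(L+1)$, we have
$$\mathbb E[\partial_rf_r\mid\theta_r]=\frac{L-\theta_r}{L+1}=\mathbb E[\chi\mid\theta_r].$$
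By Lemma 2, the function $N=\sum_rx_r(\chi-\partial_rf_r)+\mathbb E[\chi]-\chi$ is neutral. Checking the cases $\chi=0$ and $\chi=1$ shows that
$$K-N=\max\{x_1,x_2\}-\chi\,(x_1+x_2-1)-\mathbb E[\chi]\le1-\mathbb E[\chi]=\frac12+\frac1{2(L+1)}.$$
Apply Proposition 3 and let $L\to\infty$. The remaining claims follow from Proposition 2, whose bound on $z^{\rm sep}/J$ equals $e^{-2/3}>1/2$ at $a=3$ and tends to $e^{-1/2}$ as $a\to\infty$. $\square$

With many contenders per item, tiers asymptotically recover the entire cost of having a default buyer.

**Theorem 3.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $a\ge1$, the markets $\mathcal H(I,n,a)$ satisfy $\lim_{I\to\infty}z^\star/J=1/e$. Consequently, for each $n\ge n_0$, the supremum of $z^{\rm sep}/z^\star$ over $n$-contested markets equals $e^{1/n}$.*

The proof makes each bidder the default buyer with probability proportional to his tier plus one. If exactly one shifted value exceeds $1/3$, the adjusted regret is then at most about $1/e$ on average over the tiers. In all other cases it stays below $1/e$ by a fixed margin. Neutral functions use this margin to turn the average bound into a pointwise one. The full proof is in the appendix.

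## 6. Concluding Remarks

The separation theorem for minimax regret does not extend from boxes anchored at the origin to general boxes, although it remains true up to a constant factor. For $n$-contested markets with $n$ large, this factor is exactly $e^{1/n}$. Over all boxes, we have only shown that it lies between $2/\sqrt e$ and $\sqrt e$.

Our proof gives a large value of $n_0$, which we have not optimized, and the exact factor for small $n$ remains open. We also leave open whether separation can fail when all bidders have the same box but the intervals differ across items. Finally, the mechanisms of Proposition 3 need many bidders and are not intended for practical use.

## Appendix

*Proof of Theorem 3.* Proposition 1 gives $z^\star/J\ge1/e$. The second claim follows from the first together with Theorem 1 and Proposition 2, on letting $a\to\infty$. By Proposition 3, it therefore suffices to find, for every large $n$ and every $L$, a tiered auction and a neutral $N$ with $K-N\le\rho_L$, where $\rho_L\to1/e$ as $L\to\infty$.

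Throughout, implied constants are absolute. In particular, the meaning of "large $n$" does not depend on $L$.

*Step 1 (default probabilities).* Put $y_r=(\theta_r+1)/(L+1)$, $Y=\sum_ry_r$ and $\mu=\mathbb E[y_r]\in[\frac12,\frac34]$. Define
$$\delta_r=y_r/Y,\qquad\bar\delta(k)=\mathbb E[\delta_r\mid\theta_r=k],\qquad\xi_r=\delta_r-\bar\delta(\theta_r).$$
A direct calculation gives
$$\partial_r\delta_r=\frac{(1-y_r)(Y-y_r)}{Y\,(Y+\frac1{L+1})}\in[0,1/Y].$$
On the event $\mathcal E=\{|Y-n\mu|\le n^{2/3}\}$ we thus have
$$\delta_r=\frac{y_r}{n\mu}+O(n^{-4/3}),\qquad\partial_r\delta_r=\frac{1-y_r}{n\mu}+O(n^{-4/3}).$$

For every set $A$ of at most two roles and every value of $\theta_A$,
$$\mathbb P(\mathcal E^c\mid\theta_A)\le e^{-\Omega(n^{1/3})},\qquad\mathbb E[Y^{-2}\mid\theta_A]=O(1).\tag{11}$$
The first bound is Hoeffding's inequality. The second holds because each $y_r$ stochastically dominates a uniform variable on $[0,1]$, and the inverse square of a sum of three independent such variables is integrable.

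By (11) and the Cauchy–Schwarz inequality, $\bar\delta$ and $\partial\bar\delta$ obey the same expansions as $\delta_r$ and $\partial_r\delta_r$ do on $\mathcal E$. Both are therefore non-negative and $O(1/n)$, and we may assume that they are at most $1/4$. Moreover,
$$|\xi_r|+|\partial_r\xi_r|=O(n^{-4/3})\quad\text{on }\mathcal E.\tag{12}$$

*Step 2 (auxiliary auctions).* For each $\nu\ge2$ we need a feasible auction $\mathcal A_\nu$ for $\nu$ bidders with values in $[\frac13,1]$ whose regret is below $0.35$. For $\nu\ge3$, take the pooling auction that gives (3). It always sells, and its regret is at most $\frac23e^{-2/3}<0.35$.

For $\nu=2$ we mix second price and pooling auctions, a format due to Anunrojwong et al. (2023). Put $\tau_0=32/(25e)$. Draw $\tau$ with density $1/\tau$ on $[\tau_0,\frac89]$ and density $2/(\tau-\frac13)$ on $(\frac89,1]$. The two ranges have probabilities $1-2\log\frac65$ and $2\log\frac65$. On the first range, run a second price auction with reserve price $\tau$. On the second, run a pooling auction with threshold $\tau$.

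If the highest value is $t$, then (2) gives a revenue of at least $\frac23\log\frac65+(t-\tau_0)^+$. The regret is thus at most $\tau_0-\frac23\log\frac65<0.35$.

*Step 3 (the tiered auction).* Call bidder $r$ *active* if $x_r>1/3$, and let $\nu$ be the number of active bidders. With $\log0=-\infty$, put
$$\bar f_k(t)=\max\{\bar\delta(k),\,1+\log t\},\qquad\psi_k(t)=\frac{1-\bar f_k(t)}{1-\bar\delta(k)}\in[0,1].$$
The item is allocated as follows.

- A bidder with no active rival receives
$$f_r=1-(1-\delta_r)\psi_{\theta_r}(x_r)=\bar f_{\theta_r}(x_r)+\xi_r\psi_{\theta_r}(x_r).\tag{13}$$
This equals $\delta_r$ if he is inactive, so the whole item is allocated when $\nu=0$.
- If $\nu\in\{2,3\}$, each active bidder receives probability $1/(n-2)$ outright. With the remaining probability, the allocation of $\mathcal A_\nu$ is applied to the active bidders.
- If $\nu\ge4$, the allocation of $\mathcal A_\nu$ is applied to the active bidders.
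- Any probability left over is split equally among the inactive bidders. This occurs only if $\nu\in\{1,2\}$.

We check that $f_r$ is non-decreasing in $x_r$. This is clear for (13). A bidder with one or two active rivals receives a constant share of at most $1/(n-2)$ while inactive, and a non-decreasing share of at least $1/(n-2)$ while active. A bidder with three or more active rivals receives nothing while inactive. Hence $f$ is a tiered auction.

The same comparison shows that, for $\nu\ge2$, each active bidder's payment $g_r$ is at least his payment in $\mathcal A_\nu$ times the probability that $\mathcal A_\nu$ is used.

If bidder $r$ has an active rival, then $f_r$ can depend on $\theta_r$ only when he is inactive and has exactly one active rival $r'$. In that case
$$f_r=(1-\delta_{r'})\psi_{\theta_{r'}}(x_{r'})/(n-1),$$
which is non-decreasing in $\theta_r$. Thus $\partial_rU_r\ge0$ whenever $r$ has an active rival. The same holds when $\nu=0$, because then $U_r=\delta_rx_r$.

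It follows that $K\le1/3$ if $\nu=0$ and $K\le0.35+3/(n-2)$ if $\nu\ge2$. With $\gamma=1/200$ and $n$ large, we obtain
$$K\le1/e-2\gamma\qquad\text{if }\nu\ne1.\tag{14}$$

*Step 4 (one active bidder).* Let $\bar U_k(t)=\int_0^t\bar f_k$, $\Psi_k(t)=\int_0^t\psi_k$ and $\omega(k)=e^{\bar\delta(k)-1}$. Direct integration and the monotonicity of $\bar\delta$ give
$$t(1-\bar f_k(t))+\bar U_k(t)=\min\{t,\omega(k)\},\qquad\partial\bar U_k(t)\ge\min\{t,\omega(k)\}\,\partial\bar\delta(k).$$
If $r$ is the only active bidder, then $K\le x_r(1-f_r)+U_r-\partial_rU_r$. Substituting (13) and using $\partial\bar\delta\le1$, we find
$$K\le R(\theta_r)+\Gamma_r(\theta,x_r),\tag{15}$$
where
$$R=\omega\,(1-\partial\bar\delta),\qquad\Gamma_r(\theta,t)=\xi_r\big(\Psi_{\theta_r}(t)-t\psi_{\theta_r}(t)\big)-\partial_r\big(\xi_r\Psi_{\theta_r}(t)\big).$$

Since $\xi_r$ has conditional mean zero for every value of $\theta_r$, we have $\mathbb E[\Gamma_r\mid\theta_r]=0$. Also $0\le\psi_{k+1}-\psi_k\le2(\bar\delta(k+1)-\bar\delta(k))$. Hence $|\partial\Psi|\le1$ and
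$$|\Gamma_r|\le2|\xi_r|+|\partial_r\xi_r|.\tag{16}$$

Set $\rho_L=\mathbb E[R(\theta_r)]$. Summation by parts shows that $\mathbb E[\varphi-\partial\varphi]=\varphi(0)$ for every function $\varphi$ on $\Theta$. Therefore
$$\rho_L=\omega(0)+\mathbb E[\partial\omega-\omega\,\partial\bar\delta].$$
By (11), both $\bar\delta(0)$ and the increments $\bar\delta(k+1)-\bar\delta(k)$ are $O(1/L)$. Convexity and a second-order expansion of the exponential then give $0\le\partial\omega-\omega\,\partial\bar\delta=O(1/L)$. Thus
$$1/e\le\rho_L\le1/e+O(1/L).$$
The centered function $R_0=R-\rho_L$ has mean zero and is $O(1/n)$.

*Step 5 (neutral corrections).* Let $\alpha_r=\mathbb 1_{x_r>1/3}$, and define
$$N'=\sum_rR_0(\theta_r)\prod_{r'\ne r}(1-\alpha_{r'})+\sum_r\alpha_r\Gamma_r(\theta,x_r).$$
The first sum is neutral by definition and the second by Lemma 2. Put
$$W(\theta)=\Big|\sum_rR_0(\theta_r)\Big|+\sum_r\big(2|\xi_r|+|\partial_r\xi_r|\big),\qquad Z=(W-\gamma)^+.$$
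If $\nu=1$, then (15) gives $K-N'\le\rho_L$. If $\nu\ne1$, then $|N'|\le W$ by (16), and (14) applies. In both cases,
$$K-N'\le\rho_L+(Z-\gamma)\mathbb 1_{\nu\ne1}.\tag{17}$$

It remains to remove $Z$. By (12), $W=O(n^{-1/3})$ whenever $\mathcal E$ holds and $|\sum_rR_0(\theta_r)|\le n^{-1/3}$. For large $n$, $Z$ vanishes on this event. By Hoeffding's inequality, the event fails with probability at most $e^{-\Omega(n^{1/3})}$, even after conditioning on any two tiers. We also have $W=O(n(1+1/Y))$ everywhere. Hence (11) and the Cauchy–Schwarz inequality yield
$$\zeta:=\max_{|A|\le2}\ \max_{\theta_A}\ \mathbb E[Z\mid\theta_A]\le O(n)\,e^{-\Omega(n^{1/3})}.$$

Let $\hat Z$ be the part of order at most two in the Hoeffding decomposition of $Z$, that is,
$$\hat Z=\sum_{|A|\le2}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E[Z\mid\theta_{A'}].$$
Then $|\hat Z|\le3n^2\zeta$, and $\mathbb E[Z-\hat Z\mid\theta_A]=0$ whenever $|A|\le2$. Each term of
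$$(\nu-1)^2=1-\sum_r\alpha_r+2\sum_{r<r'}\alpha_r\alpha_{r'}$$
involves at most two values. By Lemma 2, the function $N''=(Z-\hat Z)(\nu-1)^2$ is therefore neutral.

Since $Z\ge0$ and $\mathbb 1_{\nu\ne1}\le(\nu-1)^2\le n^2\,\mathbb 1_{\nu\ne1}$, inequality (17) gives
$$K-N'-N''\le\rho_L+(3n^4\zeta-\gamma)\mathbb 1_{\nu\ne1}.$$
For all $n$ above an absolute constant we have $3n^4\zeta\le\gamma$, so the right-hand side is at most $\rho_L$. Taking $N=N'+N''$ completes the proof. $\square$

## References

Anunrojwong J (2027) Robust multi-unit auctions. arXiv:2612.43099.

Anunrojwong J, Balseiro SR, Besbes O (2023) Robust auction design with support information. arXiv:2305.09065.

Bergemann D, Schlag K (2008) Pricing without priors. *Journal of the European Economic Association* 6(2-3):560–569.

Carroll G (2017) Robustness and separation in multidimensional screening. *Econometrica* 85(2):453–488.

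Cummings R, Kearns M, Roth A, Wu ZS (2015) Privacy and truthful equilibrium selection for aggregative games. arXiv:1407.7740.

Goldreich O, Goldwasser S, Ron D (1998) Property testing and its connection to learning and approximation. *Journal of the ACM* 45(4):653–750.

Jackson MO, Sonnenschein HF (2007) Overcoming incentive constraints by linking decisions. *Econometrica* 75(1):241–257.

Kearns M, Pai MM, Roth A, Ullman J (2014) Mechanism design in large games: Incentives and privacy. arXiv:1207.4084.

Koçyiğit Ç, Kuhn D, Rujeerapaiboon N (2024) Regret minimization and separation in multi-bidder multi-item auctions. *INFORMS Journal on Computing*.

Koçyiğit Ç, Rujeerapaiboon N, Kuhn D (2022) Robust multidimensional pricing: Separation without regret. *Mathematical Programming*.

McSherry F, Talwar K (2007) Mechanism design via differential privacy. *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 94–103.

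Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Yao ACC (2015) An n-to-1 bidder reduction for multi-item auctions and its applications. *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, 92–109.

Zhang W (2022) Auctioning multiple goods without priors. arXiv:2204.13726.
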